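\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\widehat g}
\newcommand{\mdel}{\widehat\theta_{\mathrm{mdel}}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{Multiple Robustness of Empirical Likelihood-Based Estimation in Randomized Controlled Trials: A Sharp Threshold for the Number of Cross-Fitted Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many learners can be combined in the machine learning and data-splitting based empirical likelihood (MDEL) estimator of the average treatment effect. \citet{LY} proved that this estimator is semiparametric efficient with a single consistent learner, and conjectured that it stays efficient when other learners are added. We prove the conjecture under a moment condition on the fitted functions. The added learners may be unstable, collinear and growing in number. Suppose that one of $r$ learners has $L_2$ error $O_p(\rho_n)$, that normalized linear combinations of the learners have $q$ bounded moments, and that the noise has $s$ bounded conditional moments. Then the estimator is efficient when $r$ is of smaller order than
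\[
\min\Big\{\rho_n^{-2},\ \max\big(n^{1/2-1/q},\rho_n^{-1}\big),\ n^{1/2-1/(q+s)}\Big\}.
\]
This threshold is sharp for all finite $q,s\ge2$, all $\rho_n\to0$ and every fixed number of folds. At the threshold, Wald intervals can undercover at every nominal level. We also give a variance estimator that tolerates collinearity, and two modifications of the estimator that need weaker conditions.
\end{abstract}

\section{Introduction}
In a randomized controlled trial (RCT), the difference in means is a valid estimator of the average treatment effect (ATE), but baseline covariates allow a more precise one. The smallest possible asymptotic variance is attained by adjusting for the conditional mean of the outcome in each arm \citep{Tsiatis}. With high-dimensional covariates, these means can be estimated by machine learning (ML) methods, provided that the data are split and the learner is consistent \citep{Wager,Chern}.

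The analyst seldom knows which learner is consistent. Empirical likelihood (EL) offers a way around this choice, since it can weight each arm so that the predictions of all candidate models are balanced \citep{Owen,Zhang}. For finitely many parametric models, one correct model is enough for efficiency \citep{Han,Chan,Tan}. This property is called multiple robustness.

\citet{LY} combined EL with cross-fitted ML predictions in their MDEL estimator. Their main theorem establishes efficiency for $r=1$ learner. Guided by simulations, they conjectured that the theorem holds for $r>1$ whenever one learner is consistent, with the same convergence rate as if that learner were used alone. There are two obstacles. If two learners are consistent, the constraints become asymptotically collinear. Moreover, one Lagrange multiplier serves all folds, so the weight of a unit depends on its own outcome through the models fitted for the other folds.

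We settle this question for the original estimator. Our results are as follows.
\begin{itemize}
\item[1.] For bounded $r$, one consistent learner gives efficiency as soon as an observable measure of the spread of the weights is bounded in probability. A moment condition guarantees this. The other learners need not converge, and no eigenvalue condition is imposed.
\item[2.] For growing $r$, we find the exact order of $r$ up to which multiple robustness holds. Three counterexamples match the three terms of the threshold. In each, the learners carry information from one fold to another through the common multiplier.
\end{itemize}

Section \ref{sec:review} fixes notation and reviews earlier work. Section \ref{sec:main} contains the main results, and Section \ref{sec:pract} gives two modifications for practical use. All proofs are in the Appendix.

\section{Notations and Reviews}\label{sec:review}
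\subsection{The Model Setup}
We observe independent copies $W_i=(Y_i,X_i,D_i)$, $i=1,\dots,n$, of $W=(Y,X,D)$, where $Y=Y(D)$. The treatment $D\in\{0,1\}$ is independent of $(Y(1),Y(0),X)$, and $\delta=\Pp(D=1)\in(0,1)$ is fixed. The law of $(Y(1),Y(0),X)$, including the dimension of $X$, may change with $n$. Let $\eta^{(d)}(x)=\E[Y(d)\mid X=x]$. The ATE $\theta=\E[Y(1)-Y(0)]$ has efficient score
\begin{equation}\label{eq:score}
\varphi(W)=\frac{D}{\delta}\{Y-\eta^{(1)}(X)\}-\frac{1-D}{1-\delta}\{Y-\eta^{(0)}(X)\}+\eta^{(1)}(X)-\eta^{(0)}(X)-\theta,
\end{equation}
and the efficiency bound is $V_n=\mathrm{Var}[\varphi(W)]$. For an estimator $\widehat\theta$, put
\[
\Rem_n(\widehat\theta)=\sqrt n(\widehat\theta-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\varphi(W_i).
\]
We call $\widehat\theta$ \emph{efficient} if $\Rem_n(\widehat\theta)=o_p(1)$. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the coordinatewise product. The $L_q$ norm of a function under the law of $X$ is $\|f\|_q$, where a fitted $f$ is held fixed.

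\subsection{The MDEL Estimator}
Fix $K\ge2$. The index set $\I^{(d)}$ of arm $d$, of size $n_d$, is randomly split into sets $\I^{(d)}_1,\dots,\I^{(d)}_K$ whose sizes differ by at most one. Let $\I_k=\I_k^{(0)}\cup\I_k^{(1)}$, and let $k(i)$ be the fold of unit $i$. A vector $\g_k^{(d)}$ of $r=r_n$ real functions is fitted to the data outside $\I_k$. Put $\widehat\xi^{(d)}=n^{-1}\sum_{i=1}^n\g^{(d)}_{k(i)}(X_i)$. In arm $d$, the weights $w_i$ maximize $\sum_{i\in\I^{(d)}}\log w_i$ subject to
\begin{equation}\label{eq:con}
w_i>0,\qquad \sum_{i\in\I^{(d)}}w_i=n_d,\qquad \sum_{i\in\I^{(d)}}w_i\big\{\g^{(d)}_{k(i)}(X_i)-\widehat\xi^{(d)}\big\}=0,
\end{equation}
and
\[
\mdel=\frac1{n_1}\sum_{i\in\I^{(1)}}w_iY_i-\frac1{n_0}\sum_{i\in\I^{(0)}}w_iY_i .
\]
We say that the weights exist if (\ref{eq:con}) is feasible; otherwise $\mdel$ is defined arbitrarily. When they exist they are unique, and for some Lagrange multiplier $\lambda_d$,
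\begin{equation}\label{eq:dual}
w_i=\frac1{1+t_i},\qquad t_i=\tau^{(d)}_{k(i)}(X_i),\qquad \tau_k^{(d)}=\lambda_d^\top\big(\g_k^{(d)}-\widehat\xi^{(d)}\big).
\end{equation}
\citet{LY} show that $\mdel$ is efficient if $r=1$ and $\|\g_k^{(d)}-\eta^{(d)}\|_2=o_p(1)$, under second moment and nondegeneracy conditions.

\subsection{Calibration with Multiple Models}
\citet{Cohen} and \citet{Bannick} recalibrate fitted outcome models by linear regression. The cross-fitted theory of \citet{Bannick} assumes that every fitted function converges and that the limiting covariance matrix is nonsingular. \citet{Lou} study EL weights for a low-dimensional vector with nonsingular covariance, and \citet{WuYing} allow a growing number of constraints built from basis functions.

The closest later work is that of \citet{Ma}, who calibrate on a vector of ML predictions and also treat growing dimension. Their basic theorem assumes that the whole vector is asymptotically nonrandom and that the pseudo-inverse of its sample covariance matrix is bounded. This excludes unstable learners, and it excludes two distinct consistent learners. Their cross-fitted estimator calibrates each fold separately, so it does not face the dependence present in (\ref{eq:con}).

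That dependence also arises in the short-stacking method of \citet{Ahrens}, who recommend their method when the number of learners is small relative to $n$. It can be avoided by merging the learners inside each training sample \citep{SL} and then taking $r=1$. This gives a different estimator, which requires nested fitting and does not balance the individual learners.

\section{Multiple Robustness of the MDEL Estimator}\label{sec:main}
\subsection{The Weights and the Asymptotic Decomposition}
All conditions are imposed for $d=0,1$ and $k=1,\dots,K$. We begin with two.
\begin{itemize}
\item[(\textbf{B1})] The variables $Y(d)^2$ are uniformly integrable over $n$, and $\liminf V_n>0$.
\item[(\textbf{B2})] For a sequence $0<\rho_n\to0$,
\[
\min_{a\in\mathbb R,\,b\in\mathbb R^r}\ \frac1n\sum_{i=1}^n\big\{\eta^{(d)}(X_i)-a-b^\top\g^{(d)}_{k(i)}(X_i)\big\}^2=O_p(\rho_n^2).
\]
\end{itemize}
For a fixed law, (B1) asks only for finite variances and a positive efficiency bound. Under (B1), Lindeberg's theorem shows that every efficient estimator satisfies $\sqrt{n/V_n}(\widehat\theta-\theta)\to N(0,1)$ in distribution. By Markov's inequality, (B2) holds if one learner, whose index need not be known, has $L_2$ error $O_p(\rho_n)$. A consistent linear combination of the learners is also enough.

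These two conditions alone cannot give multiple robustness. Let $X=(X_0,Z,R)$ have independent coordinates, where $X_0$ and $Z$ are random signs and $R$ is Bernoulli$(1/n)$. Let $\eta^{(1)}=X_0$. The learners $X_0$ and $X_0+n^{-2}Z+R$ are both bounded and consistent. With probability bounded away from zero, some control unit has $R=1$ and no treated unit does. The difference of the two learners then cannot be balanced, so the weights do not exist.

We therefore control the tails of linear combinations. Let $\F_k^{(d)}$ be the linear span of the constant function and the components of $\g_k^{(d)}$.
\begin{itemize}
\item[(\textbf{B3})] There are constants $q\in[2,\infty)$ and $L$ such that, with probability tending to one, $\|f\|_q\le L\|f\|_1<\infty$ for all $f\in\F_k^{(d)}$.
\end{itemize}
Like the estimator itself, (B3) is unchanged by invertible linear transformations of the learners. It permits any degree of collinearity and requires no convergence. If $X$ is Gaussian and the fitted functions are affine, as for Lasso, SCAD or ridge regression with any tuning, it holds for every $q$, whatever $r$ and the dimension of $X$ may be.

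We measure the spread of the weights by the statistic
\[
Q_d=\sum_{i\in\I^{(d)}}\frac{(w_i-1)^2}{w_i}.
\]
\begin{proposition}\label{pro:1}
Under (B3), if $r=o(n)$, the weights exist with probability tending to one, $Q_d=O_p(r)$, and $\max_k\|\tau_k^{(d)}\|_2=O_p(\sqrt{r/n})$.
\end{proposition}

To obtain rates, we add a condition on the noise.
\begin{itemize}
\item[(\textbf{B4})] There are constants $s\in[2,\infty)$ and $L'$ such that $\E\big[|Y(d)-\eta^{(d)}(X)|^s\mid X\big]\le L'$ almost surely.
\end{itemize}
\begin{proposition}\label{pro:2}
Assume (B1)--(B4) and $r=o(n)$, and let $h_n=n(r/\sqrt n)^q$. Then
\[
\Rem_n(\mdel)=O_p\Big(r\rho_n+\frac r{\sqrt n}\big(1+h_n^{1/s}\big)\Big).
\]
If $h_n\to0$, then $\Rem_n(\mdel)=O_p(\sqrt r\rho_n+r/\sqrt n)$.
\end{proposition}
For bounded $r$ the first bound is $O_p(\rho_n+n^{-1/2})$, which is the bound obtained when the best learner is used alone. In this sense the conjectured convergence rate holds.

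\subsection{Efficiency and the Sharp Number of Learners}
When $r$ is bounded, (B4) is not needed, and (B3) can be replaced by a condition on the computed weights.
\begin{theorem}\label{thm:fixed}
Assume (B1) and (B2), and let $r$ be bounded. If the weights exist with probability tending to one and $Q_0+Q_1=O_p(1)$, then $\mdel$ is efficient. In particular, it is efficient under (B1)--(B3).
\end{theorem}
This contains the main theorem of \citet{LY}. For $r=1$, their conditions keep the variance of $\eta^{(d)}(X)$ away from zero. The functions $a+b\eta^{(d)}$ of unit $L_2$ norm then have bounded $b$ and uniformly integrable squares, so their $L_1$ norms are bounded below. Replacing $\eta^{(d)}$ by a consistent learner moves them by $o_p(1)$ in $L_2$. Hence (B3) holds with $q=2$.

Our main result concerns growing $r$. Define
\begin{equation}\label{eq:rstar}
r_n^*=\min\Big\{\rho_n^{-2},\ \max\big(n^{1/2-1/q},\rho_n^{-1}\big),\ n^{1/2-1/(q+s)}\Big\}.
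\end{equation}
\begin{theorem}\label{thm:main}
Fix $K\ge2$, $\delta\in(0,1)$, $q,s\in[2,\infty)$, a sequence $0<\rho_n\to0$ and positive integers $r_n$.
\begin{itemize}
\item[(a)] If $r_n/r_n^*\to0$, then $\mdel$ is efficient for all laws and all choices of $r_n$ learners that satisfy (B1)--(B4).
\item[(b)] If $r_n/r_n^*\not\to0$, there are laws and $r_n$ learners satisfying (B1)--(B4) such that, for every $x>0$,
\[
\liminf_{n\to\infty}\Pp\Big(\sqrt{n/V_n}\,|\mdel-\theta|\le x\Big)<\Pp\big(|N(0,1)|\le x\big).
\]
In these examples the weights exist with probability tending to one, and the first learner has $L_2$ error $O_p(\rho_n)$. In each arm, all folds use the same deterministic, permutation invariant algorithm, trained on that arm only.
\end{itemize}
\end{theorem}
Each term of (\ref{eq:rstar}) has its own cause. At the first, the error of the good learner can align with the imbalance in the other folds and create a bias. Once $r$ reaches $n^{1/2-1/q}$, the other learners can force a weight of order $r$ onto one unit. At the second term, this unit can be one where the good learner has a large error. At the third, it can be one with a large noise value, even if the good learner equals $\eta^{(d)}$.

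For Gaussian covariates, affine learners and Gaussian noise of bounded variance, $q$ and $s$ can be taken arbitrarily large. Then any $r\le n^{1/2-\epsilon}$ with $r\rho_n^2\to0$ is allowed, for fixed $\epsilon>0$. For $q=s=2$ the threshold is $\min(\rho_n^{-1},n^{1/4})$. The term $n^{1/4}$ is due to the learning of the constraints. If the $r$ functions were fixed in advance and included $\eta^{(d)}$, the weights would not depend on the outcomes. Proposition \ref{pro:1} and Lemma \ref{lem:dec} would then give efficiency for all $r=o(\sqrt n)$.

\subsection{Variance Recovery with Collinear Learners}
The variance estimator of \citet{LY} inverts a covariance matrix of the learners, which may be singular here. We use a projection instead. Let $\bar Y^{(d)}$ be the mean outcome in arm $d$. Regress the $n$ values
\[
\widetilde Y_i^{(d)}=\bar Y^{(d)}+\frac n{n_d}1(D_i=d)\big(Y_i-\bar Y^{(d)}\big)
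\]
on $1$ and $\g^{(d)}_{k(i)}(X_i)$ by least squares, and call the fitted values $\widehat m_i^{(d)}$. Let $\widehat\theta_{\mathrm{reg}}$ and $\widehat V$ be the empirical mean and variance of
\[
\widehat\varphi_i=\frac{nD_i}{n_1}\big(Y_i-\widehat m_i^{(1)}\big)-\frac{n(1-D_i)}{n_0}\big(Y_i-\widehat m_i^{(0)}\big)+\widehat m_i^{(1)}-\widehat m_i^{(0)} .
\]
\begin{theorem}\label{thm:var}
Under (B1) and (B2), if $r=o(n)$, then $\widehat V/V_n\to1$ in probability.
\end{theorem}
\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:fixed} or Theorem \ref{thm:main}(a), the Wald interval $\mdel\pm z_{\alpha/2}(\widehat V/n)^{1/2}$ has limiting coverage $1-\alpha$. In the examples of Theorem \ref{thm:main}(b), the lower limit of its coverage is below $1-\alpha$ for every $\alpha\in(0,1)$.
\end{corollary}

\section{Practical Implementations}\label{sec:pract}
Condition (B3) may be hard to verify for learners such as random forests, but $Q_d$ can always be computed. Fix a constant $B$. Let $\widehat\theta_{\mathrm{safe}}$ equal $\mdel$ if the weights exist and $Q_0+Q_1\le B$, and let it equal $\widehat\theta_{\mathrm{reg}}$ otherwise.

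For many learners, the counterexamples suggest balancing within each fold, as in \citet{Ma}, and bounding the weights, as in \citet{DS}. Define $\widehat\theta_{\mathrm{fold}}$ like $\mdel$, but with weights that maximize $\sum\log w_i$ subject to $0<w_i\le2$ and
\begin{equation}\label{eq:fold}
\sum_{i\in\I_k^{(d)}}w_if(X_i)=\frac{n_d}n\sum_{i\in\I_k}f(X_i)\qquad\text{for all }f\in\F_k^{(d)}\text{ and all }k,d.
\end{equation}
These weights still satisfy (\ref{eq:con}).
\begin{theorem}\label{thm:mod}
(a) If $r$ is bounded, $\widehat\theta_{\mathrm{safe}}$ is efficient under (B1) and (B2) alone.

(b) Under (B1)--(B4) with $q=s=2$, if $r=o(n)$, the weights of $\widehat\theta_{\mathrm{fold}}$ exist with probability tending to one and $\Rem_n(\widehat\theta_{\mathrm{fold}})=O_p(\sqrt r\rho_n+\sqrt{r/n})$. Thus it is efficient for $r=o(\min\{\rho_n^{-2},n\})$.
\end{theorem}

\section{Conclusions and Further Discussions}
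We have shown that, under (B1)--(B4), the MDEL estimator is guaranteed to be efficient if and only if $r=o(r_n^*)$. This extends the theorem of \citet{LY} from one learner to the largest possible order. The threshold is a worst-case statement: the learners in Theorem \ref{thm:main}(b) are built to exploit the common multiplier, and a particular library may tolerate a larger $r$. We have not treated a growing number of folds, and we do not claim that the range in Theorem \ref{thm:mod}(b) is sharp.

\section*{Appendix: Lemmas and Proofs}
We fix an arm $d$ and drop it from the notation. Write $T=\I^{(d)}$, $T_k=\I_k^{(d)}$, $N=n_d$, $\eta_i=\eta(X_i)$ and
\[
u_i=1(i\in T)-N/n,\qquad \varepsilon_i=1(i\in T)(Y_i-\eta_i).
\]
Sums over $i$ with no stated range run over all $n$ units. We condition on the assignments and the partition, and use $N/n=\Pp(D=d)+O_p(n^{-1/2})$. The fold sizes give $|\sum_{i\in\I_k}u_i|\le1$.

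Let $\mathcal T_k$ denote the data outside $\I_k$ together with any random seeds of the learners. Given $\mathcal T_k$, the space $\F_k$ is fixed and the pairs $(X_i,Y_i(d))$, $i\in\I_k$, are independent and identically distributed. When (B3) is assumed, conditional bounds are stated on the $\mathcal T_k$-measurable event on which it holds for fold $k$.

The weights (\ref{eq:dual}) satisfy $\sum_Tw_it_i=0$ and $t_i^2w_i=w_i+w_i^{-1}-2$. Therefore
\begin{equation}\label{eq:id}
w_i-1=-t_i+t_i^2w_i,\qquad Q=\sum_Tt_i^2w_i=\sum_Tt_i,\qquad \max(w_i,w_i^{-1})\le Q+2 .
\end{equation}
With $\chi^2=\sum_T(w_i-1)^2$, it follows that
\begin{equation}\label{eq:chi}
\chi^2\le Q\max_Tw_i\le Q(Q+2),\qquad \sum_Tt_i^2\le Q(Q+2).
\end{equation}

\subsection*{Lemmas}
Consider the vectors in $\mathbb R^n$ whose restriction to each $\I_k$ has the form $f_k(X_i)+c_k\eta_i$, with $f_k\in\F_k$ and $c_k\in\mathbb R$. Let $\Pi$ be the orthogonal projection onto this space. Let $\Pi_T$ project onto the same vectors with their entries outside $T$ set to zero.

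\begin{lemma}\label{lem:proj}
We have $\|\Pi u\|=O_p(\sqrt r)$. Under (B1), if $r=o(n)$, then $\|\Pi(u\circ\eta)\|$, $\|\Pi\varepsilon\|$ and $\|\Pi_T\varepsilon\|$ are $o_p(\sqrt n)$.
\end{lemma}
\begin{proof}
Both projections are block diagonal. The $k$-th block has rank at most $r+2$ and is determined by $\mathcal T_k$ and $(X_i)_{i\in\I_k}$.

Let $b_i=b(X_i)$ for a nonrandom function with $|b|\le M$. By exchangeability, the law of the norm of the $k$-th block of $\Pi(u\circ b)$ is unchanged if the entries of $u$ on $\I_k$ are permuted at random, independently of the data. The second moment matrix of the permuted vector has eigenvalue at most $1$ on the constants. It is a multiple of the identity on their orthogonal complement, and its trace is at most $|\I_k|$. Its norm is therefore at most $2$, and
\[
\E\|\Pi(u\circ b)\|^2\le2M^2K(r+2).
\]
Taking $b=1$ gives the first claim. For the second, take $b=\eta1(|\eta|\le M)$. The rest of $u\circ\eta$ has expected squared norm at most $n\E[\eta^21(|\eta|>M)]$. By (B1), this is an arbitrarily small multiple of $n$ for large $M$.

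For the last two claims, let $v(X)=\mathrm{Var}[Y(d)\mid X]$, which is uniformly integrable by (B1). Given $\mathcal T_k$ and the covariates, the variables $\varepsilon_i1(v(X_i)\le M)$, $i\in\I_k$, are independent and centered, with variances at most $M$. Either projection of this part of $\varepsilon$ thus has expected squared norm at most $MK(r+2)$. The rest has expected squared norm at most $n\E[v1(v>M)]$.
\end{proof}

Under (B3), let $z_k$ be a $\mathcal T_k$-measurable vector of at most $r+1$ functions that form an orthonormal basis of $\F_k$ in $L_2$, with first element $1$. Almost surely, every $f\in\F_k$ agrees on $\{X_i:i\in\I_k\}$ with some $\beta^\top z_k$, where $\|\beta\|=\|f\|_2$. The next lemma uses the small-ball argument of \citet{Men}.

\begin{lemma}\label{lem:sb}
Under (B3), if $r=o(n)$, there are a constant $c>0$ and $M_n=O_p(\sqrt{rn})$ such that, with probability tending to one, for all $k$ and all $f\in\F_k$,
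\[
\Big|\sum_{i\in\I_k}u_if(X_i)\Big|\le M_n\|f\|_2,\qquad \#\{i\in T_k:|f(X_i)|\ge c\|f\|_2\}\ge cn .
\]
\end{lemma}
\begin{proof}
The first bound follows from $\E[\|\sum_{\I_k}u_iz_k(X_i)\|^2\mid\mathcal T_k]\le1+rn$.

Since $\|f\|_2\le L\|f\|_1$, the Paley--Zygmund inequality shows that $\{x:|f(x)|\ge\|f\|_2/(2L)\}$ has probability at least $1/(4L^2)$. Each such set is the preimage under $\g_k$ of a union of two half-spaces, so these sets have VC dimension $O(r)$. For a class of VC dimension $v$ and $m$ independent observations, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/m}$ \citep[Theorem 8.3.23]{Ver}. Applied given $\mathcal T_k$, this proves the second bound.
\end{proof}

\begin{lemma}\label{lem:dec}
Assume (B1) and (B2). For any weights satisfying (\ref{eq:con}), $\Rem_n$ of the weighted estimator is the difference of two terms, one for each arm, of the form
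\[
\frac{\sqrt n}N\sum_T(w_i-1)\varepsilon_i+(\sqrt r+\chi)\,O_p(\rho_n)+O_p(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
Let $\Delta\in\mathbb R^n$ be the residual vector at the minimum in (B2). Then $\|\Delta\|=O_p(\sqrt n\rho_n)$ and $\Pi\Delta=\Delta$. By (\ref{eq:con}), the weighted mean of $\eta-\Delta$ over $T$ equals its mean over all units. Hence
\[
\frac1N\sum_Tw_iY_i=\frac1n\sum_i\eta_i+\frac1N\sum_T\varepsilon_i+\frac1N\Big\{\sum_T(w_i-1)(\varepsilon_i+\Delta_i)+\sum_iu_i\Delta_i\Big\}.
\]
The two sums involving $\Delta$ total at most $(\chi+\|\Pi u\|)\|\Delta\|$ in absolute value, and Lemma \ref{lem:proj} applies. In the second term on the right, replacing $N$ by $n\Pp(D=d)$ causes an error $O_p(1/n)$. Comparison with (\ref{eq:score}) finishes the proof.
\end{proof}

\subsection*{Proofs}
\textbf{Proof of Proposition \ref{pro:1}}
\begin{proof}
Work on the event of Lemma \ref{lem:sb}, and assume $KM_n<c^2n$, which holds with probability tending to one. For any $\lambda\in\mathbb R^r$, define $\tau_k$ and $t_i$ by (\ref{eq:dual}) for all $n$ units, and put $\nu=\max_k\|\tau_k\|_2$. Since $\sum_it_i=0$,
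\begin{equation}\label{eq:lin}
\sum_Tt_i=\sum_iu_it_i\le KM_n\nu .
\end{equation}
If $t_i\ge0$ on $T$, the left side is at least $c^2n\nu$, so $\nu=0$ and $t=0$. The polyhedron of attainable vectors $(t_i)_{i\in T}$ with all $t_i\ge-1$ thus contains no ray, and it is compact. Consequently $\sum_T\log(1+t_i)$ has a maximizer with all $t_i>-1$. Its first-order condition shows that $w_i=1/(1+t_i)$ satisfies the last constraint in (\ref{eq:con}). Then $\sum_Tw_i=\sum_Tw_i(1+t_i)=N$, so the weights exist.

For the EL weights, we have $t_i^2w_i\ge t_i^2/(1+|t_i|)$, and the right side increases with $|t_i|$. By Lemma \ref{lem:sb}, (\ref{eq:id}) and (\ref{eq:lin}),
\[
cn\,\frac{c^2\nu^2}{1+c\nu}\le Q\le KM_n\nu .
\]
As $M_n=o_p(n)$, this gives $\nu=O_p(\sqrt{r/n})$ and then $Q=O_p(r)$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{pro:2}}
\begin{proof}
By Proposition \ref{pro:1}, it suffices to work on the event $\max_k\|\tau_k\|_2\le A\sqrt{r/n}$, for an arbitrary constant $A$. Define
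\[
H=\big\{i\in T:\|z_{k(i)}(X_i)\|>\sqrt{n/r}/(2A)\big\}.
\]
On this event, $|t_i|\le1/2$ for $i\in T\setminus H$. By (B3) and Minkowski's inequality, the $q$-th moment of $\|z_k(X)\|$ is at most $L^q(r+1)^{q/2}$. Markov's inequality and (B4) give
\[
\E\big[|H\cap T_k|\,\big|\,\mathcal T_k\big]\le Ch_n,\qquad \E\Big[\sum_{H\cap T_k}|\varepsilon_i|^s\,\Big|\,\mathcal T_k\Big]\le Ch_n .
\]
Thus $\max_H|\varepsilon_i|=O_p(h_n^{1/s})$, where an empty maximum is zero.

Let $\bar t$ be $t$ truncated to $[-1/2,1/2]$, and let $\psi(t)=-t+\bar t^2/(1+\bar t)$. Then $\psi$ is $4$-Lipschitz and $\psi(0)=0$. By (\ref{eq:id}), $w_i-1-\psi(t_i)$ lies in $[0,t_i^2w_i]$, and it vanishes outside $H$. Therefore
\[
\Big|\sum_T(w_i-1)\varepsilon_i\Big|\le\sum_{k=1}^K\ \sup_{\|\beta\|\le A\sqrt{r/n}}\Big|\sum_{T_k}\varepsilon_i\psi\big(\beta^\top z_k(X_i)\big)\Big|+Q\max_H|\varepsilon_i| .
\]
Given $\mathcal T_k$, the summands in the $k$-th supremum are independent and centered. We symmetrize with independent signs $\sigma_i$ and use the contraction inequality \citep[Theorem 4.12]{LT}. It states that
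\[
\E\sup_{y\in\mathcal Y}\Big|\sum\sigma_i\psi_i(y_i)\Big|\le2\,\E\sup_{y\in\mathcal Y}\Big|\sum\sigma_iy_i\Big|
\]
for a bounded set $\mathcal Y$ and $1$-Lipschitz functions $\psi_i$ that vanish at zero. Take $\psi_i(y)=\varepsilon_i\psi(y/\varepsilon_i)/4$, omitting terms with $\varepsilon_i=0$. The conditional mean of the $k$-th supremum is then at most
\[
16A\sqrt{r/n}\ \E\Big[\Big\|\sum_{T_k}\sigma_i\varepsilon_iz_k(X_i)\Big\|\,\Big|\,\mathcal T_k\Big]\le Cr,
\]
by (B4). Hence $\sum_T(w_i-1)\varepsilon_i=O_p(r+rh_n^{1/s})$.

By (\ref{eq:chi}), $\chi=O_p(r)$. If $h_n\to0$, then $H$ is empty with probability tending to one, and in that case $\chi^2\le2Q=O_p(r)$. Lemma \ref{lem:dec} gives both claims.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
Fix $B$, and work on the event that the weights exist and $Q\le B$. By (\ref{eq:id}) and (\ref{eq:chi}), $\chi\le B+1$ and
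\[
\Big|\sum_T(w_i-1)\varepsilon_i\Big|\le(B+1)\|\Pi_T\varepsilon\|+B\max_i|\varepsilon_i| .
\]
The first term is $o_p(\sqrt n)$ by Lemma \ref{lem:proj}. So is the second, because the $\varepsilon_i^2$ are uniformly integrable. Lemma \ref{lem:dec} gives $\Rem_n(\mdel)=o_p(1)$ when this event occurs in both arms. The lower limit of the probability that it does tends to one as $B\to\infty$. The last claim follows from Proposition \ref{pro:1}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}(a)}
\begin{proof}
The three terms of (\ref{eq:rstar}) give, in order,
\[
\sqrt r\rho_n\to0,\qquad \min(h_n^{1/q},r\rho_n)\to0,\qquad \frac r{\sqrt n}h_n^{1/s}=\Big(\frac r{n^{1/2-1/(q+s)}}\Big)^{1+q/s}\to0 .
\]
Also $r/\sqrt n\to0$. Every subsequence has a further subsequence along which either $r\rho_n\to0$ or $h_n\to0$. Along it, one of the two bounds in Proposition \ref{pro:2} tends to zero.
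\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}(b)}
\begin{proof}
Pass to a subsequence on which $r_n\ge c_0r_n^*$ for some $c_0>0$, and on which the same term attains the minimum in (\ref{eq:rstar}). Put $m=\lfloor c_0r_n^*\rfloor-1$. Then $m\asymp r_n^*$, $m\to\infty$ and $m=o(\sqrt n)$. We construct $m+1$ learners and repeat one of them to reach $r_n$, which changes nothing.

Let $X_0$ and the coordinates of $Z\in\{-1,1\}^m$ be random signs, and let $e$ be standard normal, all independent. In the control arm, $Y(0)=X_0$ and every learner is $X_0$. The weighted control mean is then exactly $\bar X_0=n^{-1}\sum_iX_{0i}$. Off the subsequence, take $Y(1)=X_0+e$ and let every learner be $X_0$. From now on, $T$ is the treated arm.

In all examples below, each $f\in\F_k$ has the law of $\beta_0+\beta_1X_0+\Lambda\langle\gamma,Z\rangle$, where $\Lambda\ge1$ is independent of $(X_0,Z)$ and $\E\Lambda^q\le2$. Khintchine's inequality says that the $L_1$ and $L_q$ norms of an affine function of independent signs are comparable to the Euclidean norm of its coefficients, with constants depending only on $q$. Applied given $\Lambda$, it yields (B3). Proposition \ref{pro:1} then shows that the weights exist with probability tending to one, and that
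\begin{equation}\label{eq:use}
Q=O_p(m),\qquad \max_k\|\tau_k\|_2=O_p(\sqrt{m/n}).
\end{equation}
A second moment calculation also shows that, for $l\le n$ independent copies $y_i$ of $(1,X_0,Z)$,
\begin{equation}\label{eq:gram}
\Big\|\sum_{i=1}^l y_iy_i^\top-lI\Big\|_{\mathrm{Frobenius}}=O_p(m\sqrt n).
\end{equation}

\emph{Step 1: the first term.} Suppose $r_n^*=\rho_n^{-2}$. Let $X=(X_0,Z)$ and $Y(1)=X_0+e$, so that $\theta=0$ and $V_n=1/\delta$. Put $S_k=\sum_{T_k}Z_i$, $S=\sum_kS_k$ and $\kappa=1/(m\sqrt n)$. The learners are
\[
\g_k(X)=\big(X_0-\kappa\langle S-S_k,Z\rangle,\ Z\big).
\]
The first has squared $L_2$ error $\kappa^2\|S-S_k\|^2=O_p(1/m)=O_p(\rho_n^2)$. Thus (B1)--(B4) hold.

Let $v_k=S_k-S/K$ and $f_i=\langle v_{k(i)},Z_i\rangle$. Then $\sum_kv_k=0$ and $\|v_k\|=O_p(\sqrt{nm})$. The weights balance $Z_i$ and the first learner, so they balance $X_{0i}+\kappa f_i$. Hence
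\[
\mdel=\frac1N\sum_Tw_ie_i-\frac\kappa N\Big\{\sum_iu_if_i+\sum_T(w_i-1)f_i\Big\}.
\]
We have
\[
\sum_Tf_i=\sum_k\|S_k\|^2-\|S\|^2/K=(1-1/K)Nm+O_p(n\sqrt m).
\]
The sum of $f_i$ over the controls is $O_p(n\sqrt m)$, as their $Z_i$ are independent of the $v_k$. Thus $\sum_iu_if_i=\{(1-\delta)(1-1/K)+o_p(1)\}Nm$.

Next, $\tau_k(X)=\beta_0+\beta_1X_0+\langle\gamma+\beta_1\kappa v_k,Z\rangle$, with $\beta_0,\beta_1,\gamma$ common to all folds. By (\ref{eq:use}), this coefficient vector has norm $O_p(\sqrt{m/n})$. From (\ref{eq:gram}), $|T_k|=N/K+O(1)$ and $\sum_kv_k=0$, we obtain
\[
\sum_Tt_if_i=\frac NK\beta_1\kappa\sum_k\|v_k\|^2+O_p(m^2\sqrt n)=O_p(n\sqrt m+m^2\sqrt n).
\]
Also $|\sum_Tt_i^2w_if_i|\le Q\max_i|f_i|=O_p(m^2\sqrt n)$. By (\ref{eq:id}), $\sum_T(w_i-1)f_i=o_p(nm)$. Therefore
\begin{equation}\label{eq:shift1}
\sqrt n\,\mdel=\frac{\sqrt n}N\sum_Tw_ie_i+\mu_n,\qquad \mu_n=-(1-\delta)(1-1/K)+o_p(1),
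\end{equation}
where the weights and $\mu_n$ do not depend on the $e_i$.

\emph{Step 2: the construction for the other two terms.} Put
\[
b=(1-\delta)\sqrt{2\delta(1-1/K)/\pi},\qquad a=\frac{24\sqrt n}{bm}.
\]
Then $a\to\infty$ and $a^2=o(n)$. Take a random sign $U$ and Bernoulli variables $R$ and $J$ with means $p_1$ and $p_2$, independent of each other and of $(X_0,Z,e)$. Call a unit \emph{marked} if $RJ=1$, and set
\[
Y(1)=X_0+(1-RJ)e+aURJ .
\]
\begin{itemize}
\item[(i)] If $r_n^*=\max(n^{1/2-1/q},\rho_n^{-1})$, let $X=(X_0,Z,R,U)$, $p_1=\min(1/n,a^{-q})$ and $p_2=1$. Here $a=O(n^{1/q})$, so $p_1\asymp1/n$. The function $X_0$ has squared $L_2$ error $a^2p_1=O(m^{-2})=O(\rho_n^2)$, and the noise is $(1-R)e$.
\item[(ii)] If $r_n^*=n^{1/2-1/(q+s)}$, let $X=(X_0,Z,R)$, $p_1=a^{-q}$ and $p_2=a^{-s}$. Here $a^{q+s}\asymp n$ and $\eta^{(1)}=X_0$. The conditional $s$-th absolute moment of the noise is at most $\E|e|^s+1$.
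\end{itemize}
In both cases $p_1\le a^{-q}$, $p_1p_2\asymp1/n$ and $a^2p_1p_2\to0$. Hence $\theta=0$, $V_n\to1/\delta$, and (B1) and (B4) hold. We take $X_0$ as the first learner, which gives (B2).

A treated unit is marked exactly when $|Y-X_0|=a$, almost surely, so an algorithm can recognize it. If the treated training sample has exactly one marked unit, and its value of $Z$ is $\zeta$, the other $m$ learners are the coordinates of $\zeta\circ Z$. Otherwise they are the coordinates of
\[
(1-R)Z-aR\,\varsigma\circ Z,
\]
where $\varsigma\in\{-1,1\}^m$ is the coordinatewise sign of the sum of the $Z_i$ in the treated training sample, with $\mathrm{sign}(0)=1$. These learners have the form announced above, with $\Lambda=1$ or $\Lambda=1+(a-1)R$. Since $X_0$ is balanced,
\begin{equation}\label{eq:shift2}
\sqrt n\,\mdel=\frac{\sqrt n}N\sum_{i\in T\text{ unmarked}}w_ie_i+\mu_n,\qquad \mu_n=\frac{a\sqrt n}N\sum_{i\in T\text{ marked}}w_iU_i .
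\end{equation}
Again the weights and $\mu_n$ do not depend on the $e_i$.

\emph{Step 3: a marked unit receives a large weight.} Let $\mathcal E$ be the event that exactly one treated unit is marked and that it lies in $T_1$. Its probability is bounded away from zero, so (\ref{eq:use}) remains true given $\mathcal E$. In this step we condition on $\mathcal E$ and call the marked treated unit $*$.

Fold $1$ uses the second form of the learners, with $\varsigma$ computed from $T\setminus T_1$. All other folds use the first form, with $\zeta=Z_*$. Let $g_i\in\mathbb R^m$ be the values of these learners at unit $i$. Put $v=\varsigma\circ\zeta$ and $f_i=\langle v,g_i\rangle$. Then $g_*=-av$ and $f_*=-am$. The weights balance $f_i$, so
\begin{equation}\label{eq:key}
(w_*-1)am=\sum_iu_if_i+\sum_{T\setminus\{*\}}t_i^2w_if_i-\sum_{T\setminus\{*\}}t_if_i .
\end{equation}

Let $\Lambda_i=a$ if $i\in\I_1$ and $R_i=1$, and let $\Lambda_i=1$ otherwise. Given the index $*$, the $R_i$ with $i\ne*$ are independent with means at most $a^{-2}$. Hence $a^2\sum_{i\ne*}R_i$ has mean at most $n$ and variance at most $na^2=o(n^2)$. We may therefore assume that $\sum_{i\ne*}\Lambda_i^2\le3n$. Given $\zeta$ and all $(R_i,J_i)$, the vectors $g_i/\Lambda_i$, $i\ne*$, are independent and uniform on $\{-1,1\}^m$, and $v$ depends only on those with $i\in T\setminus T_1$. We now treat the three sums in (\ref{eq:key}).

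For the first sum, the central limit theorem in $i$ and Chebyshev's inequality for the sum over $j$ give
\[
\sum_{T\setminus T_1}f_i=\sum_{j=1}^m\Big|\sum_{i\in T\setminus T_1}Z_{ij}\Big|=\{1+o_p(1)\}\,m\sqrt{2\delta(1-1/K)n/\pi}.
\]
Unit $*$ contributes $O(\sqrt n)$. The contribution of the remaining units has conditional mean zero and variance at most $3nm$. Thus $\sum_iu_if_i=\{b+o_p(1)\}m\sqrt n$.

The second sum is at most $Q\max_{T\setminus\{*\}}|f_i|$ in absolute value. If $\Lambda_i=1$, then $|f_i|\le m$. Units of $T\setminus\{*\}$ with $\Lambda_i=a$ occur only in case (ii), where $m/\log n\to\infty$. By Hoeffding's inequality, they all satisfy $|f_i|\le2a\sqrt{m\log n}$ with probability tending to one. The maximum is therefore $o_p(\sqrt n)$ in both cases, and the second sum is $o_p(m\sqrt n)$.

For the third sum, let $y_i=(1,X_{0i},g_i)$ and write $t_i=\langle(\beta_0,\beta_1,\gamma),y_i\rangle$. The coefficient vector has norm $\|\tau_2\|_2=O_p(\sqrt{m/n})$. Consider the vectors $y_if_i-(0,0,\Lambda_i^2v)$. By (\ref{eq:gram}), their sum over $T\setminus T_1$ has norm $O_p(m^{3/2}\sqrt n)$. Over $T_1\setminus\{*\}$, they are independent and centered given $v$, with total second moment at most
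\[
\sum_{i\ne*}(2+m\Lambda_i^2)m\Lambda_i^2\le3nm(2+ma^2)=O(n^2).
\]
It follows that
\[
\sum_{T\setminus\{*\}}t_if_i=\langle\gamma,v\rangle\sum_{T\setminus\{*\}}\Lambda_i^2+O_p(m^2+\sqrt{mn}).
\]
Positivity of $w_*$ means that $\beta_0+\beta_1X_{0*}-a\langle\gamma,v\rangle>-1$. Thus $\langle\gamma,v\rangle\le2/a$ with probability tending to one, and the third sum is at most
\[
6n/a+o_p(m\sqrt n)=\{b/4+o_p(1)\}m\sqrt n .
\]

Substituting in (\ref{eq:key}) gives $aw_*\ge b\sqrt n/2$, and so $|\mu_n|\ge b/2$, with conditional probability tending to one.

\emph{Step 4: undercoverage.} We remove the conditioning on $\mathcal E$ and treat all three examples together; in Step 1 no unit is marked. By (\ref{eq:shift1}) and (\ref{eq:shift2}), given all underlying variables except the $e_i$, the statistic $\sqrt{n/V_n}\,\mdel$ is normal with mean $\mu_n/\sqrt{V_n}$. By the Cauchy--Schwarz inequality, its variance satisfies
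\[
\sigma_n^2=\frac n{V_nN^2}\sum_{i\in T\text{ unmarked}}w_i^2\ge\frac n{V_nN}\Big(1-\frac1N\sum_{i\in T\text{ marked}}w_i\Big)^2=1+o_p(1).
\]
The last step holds because there are $O_p(1)$ marked units, each of weight at most $Q+2=o_p(n)$. Moreover, for some $\mu_0>0$, the event $|\mu_n|/\sqrt{V_n}\ge\mu_0$ has probability bounded away from zero.

Let $G(\mu,\sigma)=\Pp(|\mu+\sigma e|\le x)$. This function is continuous, strictly decreasing in $|\mu|$, and tends to zero as $\sigma\to\infty$. Also $G(0,\sigma)$ decreases in $\sigma$. Hence $\sup_{\sigma\ge1}G(\mu_0,\sigma)<G(0,1)$. The conditional probability of the event in the theorem is thus always at most $G(0,1)+o_p(1)$. With probability bounded away from zero, it is smaller than $G(0,1)$ by a fixed amount. Taking expectations completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:var} and Corollary \ref{cor}}
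\begin{proof}
In each arm, $\widetilde Y-\eta=(n/N)(\varepsilon+u\circ\eta-\bar Yu)$. The vector $\widehat m$ is the projection of $\widetilde Y$ onto a subspace of the range of $\Pi$. The distance from $\eta$ to that subspace is $\|\Delta\|$, with $\Delta$ as in Lemma \ref{lem:dec}. By Lemma \ref{lem:proj} and (B2),
\begin{equation}\label{eq:m}
\|\widehat m-\eta\|\le\|\Pi(\widetilde Y-\eta)\|+\|\Delta\|=o_p(\sqrt n).
\end{equation}
Thus $n^{-1}\sum_i\{\widehat\varphi_i-\varphi(W_i)-\theta\}^2=o_p(1)$. By (B1) and the weak law of large numbers, the empirical variance of the $\varphi(W_i)$ is $V_n+o_p(1)$. This proves the theorem.

The first part of the corollary follows from Slutsky's lemma. In the counterexamples there are $o(n)$ distinct learners, so $\widehat V/V_n\to1$ there too. The conditional normal density in Step 4 is bounded by $1$ with probability tending to one. Replacing $V_n$ by $\widehat V$ therefore changes the coverage by $o(1)$.
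\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:mod}}
\begin{proof}
(a) The proof of Theorem \ref{thm:fixed} covers the event on which $\mdel$ is used. The contribution of one arm to $\widehat\theta_{\mathrm{reg}}$ is
\[
\frac1n\sum_i\eta_i+\frac1N\sum_T\varepsilon_i+\frac1N\sum_iu_i(\eta_i-\widehat m_i).
\]
By Lemma \ref{lem:proj} and (\ref{eq:m}), the last sum is at most $\|\Pi u\|\,\|\eta-\widehat m\|=o_p(\sqrt n)$ in absolute value. So $\widehat\theta_{\mathrm{reg}}$ is efficient as well.

(b) Let $\omega(t)=1/\max(1+t,1/2)$ and $\Omega(t)=\int_0^t\{1-\omega(y)\}\,dy$. Then $\omega$ is nonincreasing and $4$-Lipschitz, and $\Omega$ is convex with $\Omega(t)\ge\min(t^2,|t|)/4$. For $\tau\in\F_k$, Lemma \ref{lem:sb} gives, with some constant $c'>0$,
\[
\ell_k(\tau):=\sum_{T_k}\Omega(\tau(X_i))-\sum_{\I_k}u_i\tau(X_i)\ge c'n\min(\|\tau\|_2^2,\|\tau\|_2)-M_n\|\tau\|_2 .
\]
Thus, with probability tending to one, $\ell_k$ has a minimizer $\widetilde\tau$. Since $\ell_k(\widetilde\tau)\le\ell_k(0)=0$, we have $\|\widetilde\tau\|_2=O_p(\sqrt{r/n})$.

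Put $\widetilde t_i=\widetilde\tau(X_i)$ and $w_i=\omega(\widetilde t_i)$. The first-order condition for $\widetilde\tau$ is (\ref{eq:fold}). Each $w_i$ uniquely maximizes $\log w-(1+\widetilde t_i)w$ over $(0,2]$, and $\sum_{T_k}(1+\widetilde t_i)w_i'$ has the same value for all feasible $w'$. Hence the $w_i$ are the weights of $\widehat\theta_{\mathrm{fold}}$. By the properties of $\omega$ and (\ref{eq:fold}),
\[
\sum_{T_k}(w_i-1)^2\le4\sum_{T_k}\widetilde t_i(1-w_i)=4\sum_{\I_k}u_i\widetilde t_i\le4M_n\|\widetilde\tau\|_2=O_p(r).
\]
So $\chi=O_p(\sqrt r)$. The weights in fold $k$ are determined by $\mathcal T_k$ and the covariates of that fold. Given these, (B4) and Chebyshev's inequality yield $\sum_{T_k}(w_i-1)\varepsilon_i=O_p(\sqrt r)$. Lemma \ref{lem:dec} completes the proof.
\end{proof}

\end{document}
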